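# Collisions as Calibration: Near-Minimax Regret for Bernoulli Multi-Player Bandits with Reward-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-player bandit algorithms are usually compared with a central controller that never lets players collide. We show that this controller can be far from optimal when feedback is delayed. In our model, rewards are Bernoulli, reports carry timestamps, and the delay law depends on the arm and on the reward received. A collision produces a known zero, so it measures how zeros are delayed.

For fixed numbers of players and arms, $2\le M<K$, we determine the minimax regret up to logarithmic factors under every bound on the delay tail. For tails $t^{-\alpha}/2$ with $0\le\alpha<1/2$, it is $\tilde\Theta(T^{(2-\alpha)/3})$, whereas a single player or any collision-free policy suffers $\Omega(T^{1-\alpha})$. The lower bound holds for centralized policies. The upper bound is attained by decentralized players who know their ranks but neither know the tail nor sense collisions.

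## 1 Introduction

In a multi-player multi-armed bandit, $M$ players repeatedly choose among $K$ arms, and players who choose the same arm collide and earn nothing. The model describes radios sharing a set of channels. Decentralized players sometimes collide deliberately to exchange messages (Boursier & Perchet, 2019; Wang et al., 2020). A central controller needs no messages, so it is normally identified with a multiple-play bandit that selects $M$ distinct arms (Anantharam et al., 1987).

The manuscript *Multi-Player Multi-Armed Bandits with Delayed Feedback* (Anonymous; see also Fan et al., 2025) adds stochastic delays to this model. Its algorithm DDSE has a stated regret bound of $O(\sum_{k>M}\log T/(\theta\Delta_k))$ plus terms independent of $T$. Here $\Delta_k$ are the gaps and $\theta$ is a quantile level of the delay. The analysis uses a single sub-Gaussian delay law, independent of arms and rewards, and its benchmark is a controller that never collides.

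We ask how far such guarantees extend. Different bands run different protocols, and a failed transmission need not be reported as quickly as a successful one. This can defeat a single player. Take an arm of mean $0.6$ that reports successes with probability $1/2$ and failures with probability $3/4$. Take another of mean $0.4$ with these two probabilities exchanged. Each shows a one with probability $0.3$, a zero with probability $0.3$, and otherwise nothing. For this reason, single-player bounds for general reward-dependent delays wait until all but an $O(\Delta)$ fraction of the feedback has arrived, where $\Delta$ is the gap (Lancewicki et al., 2021; Han, 2026).

Two players can tell these arms apart. If they collide, the reward is certainly zero, and it is reported with probability $3/4$ on the first arm and $1/2$ on the second. This experiment is expensive, since a collision costs a constant rather than $\Delta$. We determine how much it can achieve.

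**Table 1:** Worst-case regret for delay tails at most $t^{-\alpha}/2$, with $0\le\alpha<1/2$, $m=\min\{M,K-M\}$ and $T$ large. The last two rows assume $M\ge2$.

| Setting | Result | Regret |
|---|---|---|
| One player, or no collisions | Theorem 4 | $\Omega(mT^{1-\alpha})$ |
| Centralized, any policy | Corollary 1 | $\Omega(m^{2/3}K^{1/3}T^{(2-\alpha)/3})$ |
| Decentralized, no collision sensing | Corollary 1 | $O(m^{2/3}K^{1/3}T^{(2-\alpha)/3}\log^{1/3}T)$ |

### 1.1 Contribution

We assume that rewards are Bernoulli and that a collided pull is delayed like any other zero on its arm.

We prove a centralized lower bound for every tail bound (Theorem 1). A decentralized algorithm, CCE (Collision-Calibrated Elimination), matches it up to logarithmic factors for fixed $2\le M<K$ (Theorem 3). For the tails in Table 1, the leading term is also tight in $K$ and $M$. When up to half of the reports may be lost ($\alpha=0$), collisions reduce linear regret to $\tilde\Theta(T^{2/3})$.

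CCE also has a gap-dependent bound at every quantile level $\theta$. It contains the term $(1-\theta)K\log T/(\theta\Delta^2)$, which is necessary for small gaps (Theorem 2). A quantile bound of order $\log T/(\theta\Delta)$ therefore cannot extend to this model.

Finally, we bound how many collisions a good policy must make. We also show that the improvement disappears if collisions have their own delay law or if rewards take three values (Theorem 4).

## 2 Preliminaries

There are $M$ players, $K>M$ arms and a known horizon $T$. Put $m=\min\{M,K-M\}$. In round $s$, player $j$ pulls an arm $k$ and earns $r^j(s)=X_k^j(s)(1-\eta_k(s))$. Here $X_k^j(s)$ is a fresh Bernoulli$(\mu_k)$ variable, and $\eta_k(s)$ indicates that at least two players pulled $k$. If $\eta_k(s)=1$, the pull is *collided*. Its report reaches player $j$ at the end of round $s+d_s^j$.

**Assumption 1.** *For each arm $k$ there are unknown distribution functions $F_{k,0}$ and $F_{k,1}$ on $\{0,1,\dots\}\cup\{\infty\}$. A pull of $k$ that earns $r$ has a delay drawn afresh from $F_{k,r}$.*

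With collision sensing the report is $\langle r,\eta,s\rangle$, and without it the report is $\langle r,s\rangle$. In the second case, Assumption 1 says that arrival times do not distinguish a collision from an ordinary failure either.

A *centralized* policy chooses all pulls and sees all reports. *Decentralized* players see only their own reports. As in DDSE, they share a clock and know $M$ and their ranks.

With $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, the regret is
$$R_T=T\sum_{j\le M}\mu_{(j)}-\mathbb E\sum_{s\le T}\sum_{j\le M}r^j(s).$$
The regret of a round is its conditional expected loss given the pulls. Define the gap $\Delta=\mu_{(M)}-\mu_{(M+1)}$ and the quantile $d(\theta)=\min\{t:\min_kF_{k,0}(t)\ge\theta\}$.

A *tail bound* is a nonincreasing function $\varepsilon:\{1,2,\dots\}\to[0,1]$. The class $\mathcal E(\varepsilon)$ consists of the instances with $1-F_{k,r}(t)\le\varepsilon(t)$ for all $k,r,t$. Put
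$$\rho(t)=\frac{\varepsilon(t)}{1-\varepsilon(t)}\in[0,\infty],\qquad 
\Psi_T=\max_{1\le t\le T}\ t\cdot\min\left\{\varepsilon(t),\Big(\frac{K\rho(t)}{mt}\Big)^{1/3}\right\}.$$
The two entries of the minimum correspond to the accuracy obtained by waiting and by colliding. Throughout, $L=2\log(2MT)$, and $C$ denotes an absolute constant that may change between occurrences.

## 3 Algorithm

Let $M\ge2$. Player $M$ is the leader and the others are followers. Each player stores a set $A$ of undecided arms and a set $B$ of accepted arms. Write $b=M-|B|$. The leader also stores a width $w_p$.

Epoch $p$ uses $n=n_p=2^p$ and $\tau=\tau_p=2K^2M^2n$. It has four quarters of $\tau$ rounds, each divided into $2KM$ blocks of $KMn$ rounds. A pull is a *timely zero* if its reward is zero and its delay is at most $\tau$. CCE uses no other information.

**Algorithm 1: CCE**

```
A = [K], B = ∅, w_0 = 1
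for p = 1, 2, ... while A is nonempty:
    quarter 1: the leader samples A ∪ B, alone and in collision
    quarter 2: wait; then the leader computes w_p and her verdicts
    quarter 3: the leader signals the verdicts
    quarter 4: wait; then the followers decode
    all players move accepted arms from A to B and delete rejected arms
player j pulls the j-th arm of B until T
```

Unless told otherwise, players follow a default schedule. In round $i=0,1,\dots$ of a block, list the arms of $B$, followed by the arms at cyclic positions $i,\dots,i+b-1$ of $A$. Player $j$ pulls entry $j+\lfloor i/|A|\rfloor$ modulo $M$ of this list. This schedule has no collisions. Each player visits each arm of $A\cup B$ in every period of $M|A|$ rounds, and hence at least $n$ times per block.

### 3.1 Exploration

For $k\in A\cup B$, let $\hat a_k$ be the fraction of timely zeros among the leader's first $n$ visits to $k$ in the first block. In the second block, the leader joins player 1 on that player's first
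$$c=\min\{n,\lceil m\tau w_{p-1}/K\rceil\}$$
visits to each such arm. Let $\hat f_k$ be the fraction of timely zeros among these $c$ pulls by the leader.

These fractions estimate $a_k=(1-\mu_k)f_k$ and $f_k=F_{k,0}(\tau)$. The leader sets
$$\hat\mu_k=\max\Big\{0,1-\frac{\hat a_k}{\hat f_k}\Big\},\qquad 
u_k=3\sqrt{\frac{L(1-\hat f_k)}{c\hat f_k}}+9\sqrt{\frac{L}{n\hat f_k}}+\frac{4L}{c\hat f_k},\tag{1}$$
with $u_k=\infty$ if $\hat f_k=0$. Let $u=\max_{k\in A\cup B}u_k$ and $w_p=\min\{w_{p-1},u\}$.

If $u>w_{p-1}$, she issues no verdict. Otherwise she sorts the estimates in $A$ as $\hat\mu_{[1]}\ge\hat\mu_{[2]}\ge\cdots$. She *accepts* $k\in A$ if $\hat\mu_k>\hat\mu_{[b+1]}+3w_p$ and *rejects* it if $\hat\mu_k<\hat\mu_{[b]}-3w_p$.

If $\hat\mu_{[b]}-\hat\mu_{[b+1]}>3w_p$, every arm is decided and $|B|$ becomes $M$. Otherwise the arms ranked $b$ and $b+1$ both remain. Thus $1\le b<|A|$ whenever $A$ is nonempty.

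### 3.2 Communication

The third quarter starts with a *control block*, in which nobody deviates. It then has one *signal block* for each triple (follower, arm, verdict). These fit because $1+2K(M-1)\le2KM$.

Suppose the leader has a verdict. Let $k^*$ maximize $\hat\mu_k$ over $A\cup B$, and call the maximum $\hat\mu^*$. The verdict rules imply $\hat\mu^*>3w_p$, so
$$q^*=\lceil3nw_p/\hat\mu^*\rceil\le n.$$
For each verdict and each follower, the leader *uses* the corresponding block by joining that follower on her first $q^*$ visits to $k^*$.

In each of her signal blocks, a follower counts the timely zeros $Z_{\ell,q}$ among her first $q$ visits to arm $\ell$. Let $Z^0_{\ell,q}$ be her corresponding count in the control block. She adopts the block's verdict if
$$\sqrt{Z_{\ell,q}}-\sqrt{Z^0_{\ell,q}}>2\sqrt L\quad\text{for some }\ell\in A\cup B,\ q\le n.\tag{2}$$
She need not know $k^*$, $q^*$ or $w_p$. If her decoded state is invalid, she plays arbitrarily from then on.

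## 4 Theoretical Analysis

### 4.1 Centralized lower bound

The lower bounds allow randomization, collision sensing and knowledge of $\varepsilon$. They are proved in Appendix D.

**Theorem 1.** *Under Assumption 1, for every tail bound $\varepsilon$ and every centralized policy,*
$$\sup_{\mathcal E(\varepsilon)}R_T\ge m\max\Big\{\frac{\Psi_T}{192},\frac{\sqrt T}{480}\Big\}.$$

**Theorem 2.** *Under Assumption 1, fix $\theta,\xi\in(0,1)$ and $0<\Delta\le(1-\theta)/12$, and let $\varepsilon\equiv1-\theta$. Suppose centralized policies, one for each horizon, have $R_T=O(T^\xi)$ on every instance of $\mathcal E(\varepsilon)$. Then on some instance of this class with gap $\Delta$ and $d(\theta)=0$,*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{1-\xi}{95}\cdot\frac{(1-\theta)K}{\theta\Delta^2}.$$

### 4.2 CCE

**Theorem 3.** *Let $2\le M<K$. Under Assumption 1 and without collision sensing, CCE has the following guarantees.*

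*(a) For every tail bound $\varepsilon$ and every instance of $\mathcal E(\varepsilon)$,*
$$R_T\le Cm\big(\Gamma L^{4/3}\Psi_T+KM\sqrt{LT}\big),$$
*where $\Gamma=1$ if $\varepsilon(1)\le1/2$ and $\Gamma=(KM)^{2/3}$ otherwise.*

*(b) For every instance with $\Delta>0$ and every $\theta\in(0,1]$,*
$$R_T\le C\left(\frac{(1-\theta)KL}{\theta\Delta^2}+\frac{mK^2M^2L}{\theta\Delta}+m\,d(\theta)\right).$$

By (a), CCE meets the hypothesis of Theorem 2 for every $\xi>2/3$. By (b), it matches that theorem up to an absolute constant when $\Delta\le(1-\theta)/(mKM^2)$.

The proof, in Appendix B, has three steps. They hold on a concentration event $\mathcal G$ of probability at least $1-1/(2MT)$. Call an epoch *regular* if all players begin it with the same $A$ and $B$.

**Lemma 1.** *On $\mathcal G$, in a regular epoch $p$, we have $|\hat\mu_k-\mu_k|\le u_k$ whenever $u_k<\infty$. If $(1-f_k)/f_k\le\rho$ for all $k$, then $w_p\le46\min\{1,x_p\}$, where*
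$$x_p=\Big(\frac{K\rho L}{m\tau_p}\Big)^{1/3}+\sqrt{\frac{(1+\rho)L}{n_p}}.$$

**Lemma 2.** *On $\mathcal G$, every follower decodes exactly the leader's verdicts, so every epoch is regular.*

**Lemma 3.** *On $\mathcal G$, the regret of epoch $p$ is at most $36m\tau_pw_{p-1}$. If $A$ is nonempty after this epoch, then $\Delta\le8w_p$.*

**Corollary 1.** *Let $2\le M<K$ be fixed. Under Assumption 1, let $R_T^*$ be the minimax regret over $\mathcal E(\varepsilon)$, centralized or decentralized, with or without sensing. Then $R_T^*=\tilde\Theta(\sqrt T+\Psi_T)$, uniformly over tail bounds. If $\varepsilon(t)=t^{-\alpha}/2$ with $0\le\alpha<1/2$, then for $T\ge T_0(K,M,\alpha)$,*
$$\frac1C\le\frac{R_T^*}{m^{2/3}K^{1/3}T^{(2-\alpha)/3}}\le C\log^{1/3}T.$$

For tails $\varepsilon(t)=O(t^{-1/2})$ we have $\Psi_T=O(\sqrt T)$. The new exponents therefore concern heavy tails and lost reports.

### 4.3 Learning without calibration

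**Theorem 4 (Comparison).** *Let $1\le M<K$ and $t\le T$, and let $\varepsilon$ be a tail bound.*

*(a) Under Assumption 1, suppose a centralized policy makes at most $N$ collided pulls in expectation on every instance of $\mathcal E(\varepsilon)$. Then*
$$\sup_{\mathcal E(\varepsilon)}R_T\ge\frac{mt}{192}\min\left\{\varepsilon(t),\sqrt{\frac{K\rho(t)}{20N}}\right\}.$$
*For $N=0$, the minimum is read as $\varepsilon(t)$.*

*(b) Suppose instead that collided pulls may have a separate delay law, or that rewards may take values in $\{0,\frac12,1\}$ with a delay law for each arm and value. Even if all delay laws obey $\varepsilon$, every centralized policy has worst-case regret at least $mt\,\varepsilon(t)/384$.*

For the tails in Table 1, apply (a) with $t=T$. Any policy with worst-case regret $\tilde O(T^{(2-\alpha)/3})$ must make $\tilde\Omega(T^{(2-\alpha)/3})$ collided pulls in expectation on some instance, even when communication is free.

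## 5 Conclusion

With binary rewards and delays that depend on the reward received, collisions reveal information that uncollided pulls do not. Under heavy tails this changes the minimax exponent, even for a central controller, and decentralized players attain the new exponent. We have not determined the logarithmic factors or the best dependence on $K$ and $M$ in the $\sqrt T$ and $1/\Delta$ terms.

## A Related Work

The ambiguity caused by selective reporting is classical (Manski, 1989). Manegueu et al. (2020) obtain the rate $T^{1-\alpha}$ for one player when $\alpha<1/2$ and zeros cannot be distinguished from pending rewards. For general reward-dependent delays, Lancewicki et al. (2021) prove an upper bound using the quantile at level $1-\Delta/4$ and a lower bound at level $1-2\Delta$. Han (2026) removes the optimal arm's quantile and proves linear minimax regret when only level $1-\Delta$ is controlled.

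Our hard instances use the same idea of hiding a change of mean in the missing reports. We additionally control how much a collision reveals. Theorem 3(b) can use any quantile level because it exploits an action unavailable to one player. Other ways around the ambiguity assume a known relation between reward and delay (Tang et al., 2024) or an observed mediator (Mahrooghi et al., 2024).

The exponent $2/3$ is familiar when information must be bought (Bartók et al., 2014; Seldin et al., 2014). Here the variance of the purchased observation falls with the delay tail, which produces $(2-\alpha)/3$.

CCE takes its leader from Wang et al. (2020), acceptance and rejection from Bubeck et al. (2013), and waiting before a common update from DDSE. Signalling by forced zeros on a good arm follows Boursier & Perchet (2019), Shi et al. (2020) and Huang et al. (2022). Liu & Sellke (2022) show that players who cannot communicate lose optimal gap-dependent rates. That obstruction vanishes under central control, whereas Theorem 4(a) applies to a controller. We know of no earlier use of collisions to identify a delay law.

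## B Proof of Theorem 3

### B.1 Auxiliary lemma

The following is a form of Okamoto's (1959) inequality.

**Lemma 4.** *Let $q\hat x$ be Binomial$(q,x)$. With probability at least $1-2e^{-L}$,*
$$|\sqrt{\hat x}-\sqrt x|\le\sqrt{L/q}\quad\text{and}\quad|\sqrt{1-\hat x}-\sqrt{1-x}|\le\sqrt{L/q}.\tag{3}$$

*Proof.* Chernoff's bound gives $P(q\,\mathrm{kl}(\hat x,x)>L)\le2e^{-L}$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(\hat x,x)\ge(\sqrt{\hat x}-\sqrt x)^2+(\sqrt{1-\hat x}-\sqrt{1-x})^2$. ∎

In a regular epoch, the pulls of a quarter are determined when it begins. Conditionally on the past, each of the following counts is therefore binomial:

- $n\hat a_k$ and $c\hat f_k$, with success probabilities $a_k$ and $f_k$;
- a follower's counts for arm $\ell$ in the control block and in her unused signal blocks, with success probability $a_\ell$;
- her count $Z_{k^*,q^*}$ in a used block, with success probability $f_{k^*}$.

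Distinct counts end at distinct pulls, so at most $MT$ of them end by round $T$. Let $\mathcal G$ be the event that all of these satisfy (3). A union bound gives $P(\mathcal G^c)\le2MTe^{-L}=1/(2MT)$. Thus $\mathcal G^c$ contributes at most $1/2$ to the regret.

### B.2 Exploration

*Proof of Lemma 1.* Drop the index $k$. Put $\beta=\sqrt{L/n}$ and $\gamma=\sqrt{L/c}$, so that $\beta\le\gamma$. By (3) and the inequality $\min\{y,1-y\}\le2y(1-y)$,
$$|\hat f-f|\le2\gamma\sqrt{\min\{\hat f,1-\hat f\}}+\gamma^2\le3\gamma\sqrt{\hat f(1-\hat f)}+\gamma^2.$$
Since $\sqrt a\le\sqrt f\le\sqrt{\hat f}+\gamma$, we also have
$$|\hat a-a|\le\beta(2\sqrt a+\beta)\le2\beta\sqrt{\hat f}+3\gamma^2.$$
Now
$$1-\frac{\hat a}{\hat f}-\mu=\frac{(1-\mu)(\hat f-f)+(a-\hat a)}{\hat f}.$$
The two bounds show that its absolute value is at most $u_k$. Truncation at zero cannot increase the error.

For the second claim, write $x=x_p$. Since $w_p\le w_{p-1}\le1$, we may assume $x\le1/4$ and $x<w_{p-1}$. Then $c\ge\min\{n,m\tau x/K\}\ge nx$. Using $1/f\le1+\rho$, we obtain
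$$\frac{\gamma^2}{f}\le\frac{(1+\rho)L}{nx}\le x,\qquad \gamma^2\rho\le\max\Big\{\frac{\rho L}{n},\frac{K\rho L}{m\tau x}\Big\}\le x^2.$$
The first inequality gives $\gamma\le\sqrt f/2$, so $\hat f\ge f/4$ by (3). The three terms of $u_k$ are then at most
$$\frac{6\gamma(\sqrt{1-f}+\gamma)}{\sqrt f}\le12x,\qquad\frac{18\beta}{\sqrt f}\le18x,\qquad\frac{16\gamma^2}{f}\le16x.$$
Hence $w_p\le u\le46x$. ∎

### B.3 Communication

*Proof of Lemma 2.* Consider a regular epoch. In an unused block, $Z_{\ell,q}$ and $Z^0_{\ell,q}$ have the same mean, so (3) rules out (2).

In a used block, drop the index $k^*$ and write $w=w_p$. Since $u_{k^*}\le w\le1$, formula (1) gives $4L/c\le\hat f$ and $nw^2\hat f\ge81L$. The first inequality and (3) give $f\ge\hat f/4$. Lemma 1 and $\hat\mu^*>3w$ give $\mu\ge2\hat\mu^*/3$. Therefore
$$q^*f\mu^2\ge\tfrac13nw\hat f\hat\mu^*\ge nw^2\hat f\ge81L.$$
By (3) and $1-\sqrt{1-\mu}\ge\mu/2$,
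$$\sqrt{Z_{k^*,q^*}}-\sqrt{Z^0_{k^*,q^*}}\ge\frac\mu2\sqrt{q^*f}-2\sqrt L\ge2.5\sqrt L.$$
So (2) holds exactly in the used blocks. The first epoch is regular, and induction finishes the proof. ∎

### B.4 Summing the regret

*Proof of Lemma 3.* Fix an optimal set $S^*$ of $M$ arms. We claim that after epoch $p$, we have $B\subseteq S^*\subseteq A\cup B$ and the means in $A$ differ by at most $8w_p$. This holds initially, and nothing changes if $u>w_{p-1}$.

Otherwise, all estimates have error at most $w_p$. A rejected arm is strictly worse than $b$ arms of $A$, and an accepted arm is strictly better than $|A|-b$ of them. Since $|S^*\cap A|=b$, both verdicts agree with $S^*$. The remaining estimates lie in $[\hat\mu_{[b]}-3w_p,\hat\mu_{[b+1]}+3w_p]$, an interval of length at most $6w_p$. This proves the claim. A nonempty $A$ meets both $S^*$ and its complement, so $\Delta\le8w_p$.

Now write $w=w_{p-1}$. Each width is either $1$ or a value of $u$ from the current or an earlier epoch, so (1) implies $nw\ge nw_p\ge1$. There are three costs.

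- **Default schedule.** At most $\min\{b,|A|-b\}\le m$ scheduled arms lie outside $S^*$. Over $4\tau$ rounds this costs at most $32m\tau w$.
- **Calibration.** Each deviation loses at most two further rewards. The total is at most $2Kc\le2m\tau w+2K\le3m\tau w$.
- **Signalling.** If there is a verdict, every mean in $A\cup B$ is at most $4\hat\mu^*/3$. A used block thus costs at most $\frac83\hat\mu^*q^*\le11nw_p$. Fewer than $KM$ blocks are used, and $11KMn\le\tau$ because $KM\ge6$. The total is at most $\tau w$.

The sum is at most $36m\tau w$. These bounds also cover a final incomplete epoch. ∎

*Proof of Theorem 3.* The first epoch costs at most $36m\tau_1=144mK^2M^2$, and also at most $m+2\le3m$ per round. Let $\mathcal P$ be the set of completed epochs that leave $A$ nonempty. On $\mathcal G$, the total regret is at most
$$\min\{144mK^2M^2,3mT\}+72m\sum_{p\in\mathcal P}\tau_pw_p.\tag{4}$$
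The first term is at most $21mKM\sqrt T$. It is also absorbed by the middle term of (b).

(a) Fix $p\in\mathcal P$. Put $t=\tau_p\le T$, $\rho=\rho(t)$ and $y=(K\rho/(mt))^{1/3}$. Lemma 1 gives
$$w_p\le46L^{1/3}\min\{1,y\}+46\min\big\{1,KM\sqrt{2(1+\rho)L/t}\big\}.\tag{5}$$

Suppose $\varepsilon(t)\le1/2$, so that $\rho\le2\varepsilon(t)\le1$. If $y\le\varepsilon(t)$, then $ty\le\Psi_T$. Otherwise $y^3\le2Ky/t$, so $y\le\sqrt{2K/t}$. In both cases,
$$tw_p\le C\big(L^{1/3}\Psi_T+KM\sqrt{Lt}\big).$$

Suppose $\varepsilon(t)>1/2$. Then $\rho>1$ and $t\min\{1,y\}\le2\Psi_T$. Since $\min\{1,z\}\le z^{2/3}$, the last minimum in (5) is at most $(2KM)^{2/3}L^{1/3}\min\{1,y\}$. Thus
$$tw_p\le C(KM)^{2/3}L^{1/3}\Psi_T.$$
This case does not occur if $\varepsilon(1)\le1/2$.

Finally, $|\mathcal P|\le L$ and $\sum_{p\in\mathcal P}\sqrt{\tau_p}\le C\sqrt T$. Substituting in (4) proves (a).

(b) Epochs with $\tau_p<d(\theta)$ contribute at most $2d(\theta)$ to the sum in (4). For the others, Lemma 1 applies with $\rho=(1-\theta)/\theta$ and gives $w_p\le92\max\{y_p,z_p\}$, where
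$$y_p=\Big(\frac{K\rho L}{m\tau_p}\Big)^{1/3},\qquad z_p=KM\sqrt{\frac{2L}{\theta\tau_p}}.$$
By Lemma 3, $\max\{y_p,z_p\}\ge\Delta/736$ for these $p\in\mathcal P$. The sequences $\tau_py_p=K\rho L/(my_p^2)$ and $\tau_pz_p=2K^2M^2L/(\theta z_p)$ grow geometrically, except that the first vanishes if $\rho=0$. Hence
$$\sum_{p:\,y_p\ge\Delta/736}\tau_py_p\le\frac{CK\rho L}{m\Delta^2},\qquad\sum_{p:\,z_p\ge\Delta/736}\tau_pz_p\le\frac{CK^2M^2L}{\theta\Delta}.$$
Substituting in (4) proves (b). ∎

## C Proof of Corollary 1

The first claim combines Theorems 1 and 3(a).

Let $\varepsilon(t)=t^{-\alpha}/2$, so that $t^{-\alpha}/2\le\rho(t)\le t^{-\alpha}$. Since $\alpha<(1+\alpha)/3$, the second entry of the minimum defining $\Psi_T$ is the smaller one at $t=T$ for large $T$. Thus $\Psi_T\ge(K/(2m))^{1/3}T^{(2-\alpha)/3}$, and Theorem 1 gives the lower bound.

For the upper bound, insert (5) in (4). Both sums are geometric, so
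$$R_T\le Cm^{2/3}(KL)^{1/3}T^{(2-\alpha)/3}+CmKM\sqrt{LT}.$$
The first term dominates for large $T$. ∎

## D Proofs of Theorems 1, 2 and 4

We use the chain rule for relative entropy and Pinsker's inequality. We also use the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore & Szepesvári, 2020, Chapters 14–15).

### D.1 Arms that only collisions distinguish

Fix $\theta\in[0,1)$, $\rho=(1-\theta)/\theta$, $0<\delta\le(1-\theta)/12$ and $D\in\{1,2,\dots\}\cup\{\infty\}$. Put $h=\theta(1+2\delta)$. For $|z|\le\delta$, an arm of *type $z$* has mean $1/2+z$. A reward $r$ is reported immediately with probability $\phi_r(z)$ and otherwise has delay $D$, where
$$\phi_0(z)=\frac h{1-2z},\qquad\phi_1(z)=\frac h{1+2z}.$$

**Lemma 5.** *We have $\theta\le\phi_r(z)\le1$. The immediate outcome of an uncollided pull has the same law for all types. For a collided pull, the relative entropy between the immediate outcomes of types $z$ and $z'$ is at most $14(z-z')^2/\rho$.*

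*Proof.* Since $\delta\le(1-\theta)/12$,
$$\theta\le\phi_r(z)\le\theta\,\frac{1+2\delta}{1-2\delta}\le\theta\big(1+0.4(1-\theta)\big).$$
In particular, $\phi_r\le1.4\theta$ and $1-\phi_r\ge0.6(1-\theta)$.

An uncollided pull shows a one with probability $h/2$, a zero with probability $h/2$, and otherwise nothing. A collided pull shows a zero with probability $\phi_0(z)$ and otherwise nothing.

If $\theta=0$, the relative entropy is zero. Otherwise, write $\phi=\phi_0(z)$ and $\phi'=\phi_0(z')$. Then $|\phi-\phi'|=2|z-z'|\phi'/(1-2z)\le2.4|z-z'|\phi'$, so
$$\mathrm{kl}(\phi,\phi')\le\frac{(\phi-\phi')^2}{\phi'(1-\phi')}\le5.76(z-z')^2\,\frac{1.4\,\theta}{0.6(1-\theta)}\le\frac{14(z-z')^2}{\rho}.\qquad∎$$

### D.2 From indistinguishability to regret

In round $s$, take the arms pulled by exactly one player, and extend them by a fixed rule to a set $U_s$ of $M$ arms. One arm is added for each collided pull. The regret of the round is
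$$\sum_{j\le M}\mu_{(j)}-\sum_{k\in U_s}\mu_k\tag{6}$$
plus the means of the added arms. Quantity (6) is nonnegative. Hence, when all means are at least $1/3$,
$$R_T\ge\tfrac13\,\mathbb E[\text{number of collided pulls}].\tag{7}$$

Draw a set $S$ by including each arm independently with probability $\lambda=m/(4K)\le1/8$. Arms outside $S$ share a common mean. Arms in $S$ have that mean shifted by $+\delta$ if $M\le K/2$, and by $-\delta$ otherwise. Let $P_k^0$ and $P_k^1$ be the laws of the first $t$ rounds of pulls and reports, given $k\notin S$ and $k\in S$ respectively.

**Lemma 6.** *If $\sum_k\mathrm{KL}(P_k^0\|P_k^1)\le K/175$, the regret of the first $t$ rounds, averaged over $S$, is at least $mt\delta/16$.*

*Proof.* Fix $s\le t$. Let $G=U_s$ if $M\le K/2$, and $G=[K]\setminus U_s$ otherwise. In both cases $|G|=m$, and (6) equals
$$\delta\big(\min\{|S|,m\}-|S\cap G|\big).$$
Every nonnegative integer $i$ satisfies $\max\{i-m,0\}\le i(i-1)/(2m)$. Therefore
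$$\mathbb E\min\{|S|,m\}\ge\frac m4-\frac{(m/4)^2}{2m}=\frac78\cdot\frac m4.$$
Also, $\sum_kP_k^0(k\in G)\le m/(1-\lambda)\le4K/7$. By Pinsker and Cauchy–Schwarz,
$$\mathbb E|S\cap G|=\lambda\sum_kP_k^1(k\in G)\le\frac m4\Big(\frac47+\frac1{\sqrt{350}}\Big).$$
Since $\frac78-\frac47-\frac1{\sqrt{350}}>\frac14$, each round costs at least $m\delta/16$ on average. ∎

### D.3 Proof of Theorem 1

Fix $t\le T$ with $\varepsilon(t)>0$. Use Lemma 5 with $\theta=1-\varepsilon(t)$, $D=t+1$ and any $0<\delta\le\varepsilon(t)/12$. Give arms outside $S$ type $0$ and arms in $S$ type $\pm\delta$, with the sign specified in D.2. These instances belong to $\mathcal E(\varepsilon)$ because $\varepsilon$ is nonincreasing.

Only immediate reports arrive in the first $t$ rounds. Let $N_k$ count the collided pulls of arm $k$ in these rounds, and put $\bar N=\sum_k\mathbb EN_k$, averaged over $S$. Condition on $S\setminus\{k\}$. Joint convexity of relative entropy, the chain rule and Lemma 5 give
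$$\mathrm{KL}(P_k^0\|P_k^1)\le\frac{14\delta^2}{\rho}\,\mathbb E[N_k\mid k\notin S]\le\frac{16\delta^2}{\rho}\,\mathbb EN_k.$$
By Lemma 6,
$$\bar N\le\frac{K\rho}{2800\,\delta^2}\quad\Longrightarrow\quad\sup_{\mathcal E(\varepsilon)}R_T\ge\frac{mt\delta}{16}.\tag{8}$$

Choose $\delta=\frac1{12}\min\{\varepsilon(t),(K\rho/(mt))^{1/3}\}$. If the premise of (8) fails, then by (7) the average regret is at least
$$\frac{K\rho}{8400\,\delta^2}\ge\frac{1728}{8400}\,mt\delta\ge\frac{mt\delta}{16}.$$
So the conclusion of (8) holds in either case. Maximizing over $t$ gives $m\Psi_T/192$.

For the other bound, take zero delays, common mean $1/2$ and $\delta=1/(30\sqrt T)$. Collided pulls then carry no information. Each arm has at most $T$ uncollided pulls, each contributing relative entropy at most $5\delta^2$. Thus $\mathrm{KL}(P_k^0\|P_k^1)\le1/180$, and Lemma 6 with $t=T$ gives $m\sqrt T/480$. ∎

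### D.4 Proof of Theorem 2

Use Lemma 5 with $D=\infty$ and $\delta=\Delta$. The base instance has $M$ arms of type $\Delta/2$ and $K-M$ arms of type $-\Delta/2$. Its gap is $\Delta$ and $d(\theta)=0$.

Fix an arm $k$. Form an alternative instance by changing its type to $-\Delta$ if it is optimal, and to $\Delta$ otherwise. Let $P$ and $Q$ be the laws of the history under the base and alternative instances.

Call round $s$ *wrong* if the membership of $k$ in $U_s$ disagrees with its optimality in the base instance. By (6), a wrong round costs at least $\Delta$ under $P$, and any other round costs at least $\Delta/2$ under $Q$. Let $E$ be the event that more than half of the rounds are wrong. The hypothesis gives $P(E)+Q(E^c)=O(T^{\xi-1})$.

Let $N_k$ count the collided pulls of $k$ in all $T$ rounds. The Bretagnolle–Huber inequality, the chain rule and Lemma 5 yield
$$(1-\xi)\log T-O(1)\le\mathrm{KL}(P\|Q)\le\frac{14(3\Delta/2)^2}{\rho}\,\mathbb E_PN_k.$$
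Sum over $k$ and apply (7). The resulting constant is $3\cdot14\cdot\frac94<95$. ∎

### D.5 Proof of Theorem 4

We may assume $\varepsilon(t)>0$.

(a) Take $\delta=\frac1{12}\min\{\varepsilon(t),\sqrt{K\rho(t)/(20N)}\}$ in D.3. Since $\bar N\le N$ and $144\cdot20\ge2800$, the premise of (8) holds.

(b) Use the instances of D.3 with $\delta=\varepsilon(t)/12$. If collisions have their own delay law, give them delay zero. If three reward values are allowed, replace the arm's rewards $0$ and $1$ by $\frac12$ and $1$, keeping their delay laws. Give reward $0$, which now arises only from collisions, delay zero.

In both models, the law of the first $t$ rounds does not depend on $S$. The shift in means is $\delta$ in the first model and $\delta/2$ in the second. Lemma 6 gives regret at least $mt\delta/32=mt\,\varepsilon(t)/384$. ∎
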